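# Overlap and Conquer: Provably Recovering from Imperfect Pareto Oracles with Three or More Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Pareto front is learned by decomposition, the single-objective solver may wrongly report that a region is empty. Iterated Pareto Referent Optimisation (IPRO) withdraws such a report only if a later solution happens to contradict it. We ask whether this ever has to happen. With two objectives and Pareto optimal answers, it never does. On a regular front of dimension $n\ge2$, and with ties broken, the geometry of the search forces it. After $m$ adversarial mistakes, a run with tolerance $\tau$ has either stalled on a small part of the front or has error $O(\tau(1+m^{1/(n-1)}))$. If each call fails with a small constant probability $p$, the error is $O(\tau\log^{1/(n-1)}(1/\tau))$ with probability $1-\sqrt p$, although no referent is tried twice. Both rates are tight for every rule of referent selection.

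## 1 Introduction

A decision-maker who faces conflicting objectives needs to see the available trade-offs before choosing a policy. A common way to compute them is to solve one single-objective problem for each unexplored region of the objective space. In reinforcement learning, each solve is a training run, and a failed run is easily mistaken for evidence that the region is empty. One unlucky seed can therefore hide a whole family of trade-offs.

Röpke et al. [9] propose IPRO, which repeatedly asks a *Pareto oracle* for a policy that dominates a given referent. Their convergence results assume a correct oracle. For imperfect oracles, they add a replay procedure, which is triggered when a new solution contradicts an earlier answer [9, Section 4.4]. Replay does not look for mistakes, and a referent that has been closed is not tried again. This raises a question: *does IPRO ever have to notice that its oracle was wrong?*

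**Contributions.** We show that the answer depends on the dimension of the front. With two objectives, a wrongly closed region stays closed. On a surface, target regions overlap, and keeping a hole in the front costs a number of mistakes proportional to its perimeter. From this we derive error bounds for adversarial and random mistakes, together with matching lower bounds. Under random mistakes, the average error and the number of calls have the same order as with a perfect oracle, outside an event of probability $\sqrt p$. The guarantees apply to IPRO under the three conventions stated in Section 3. To our knowledge, they are the first guarantees for its replay mechanism.

## 2 Related work

Legriel et al. [7] approximate Pareto fronts with an oracle that removes sections of the search space. The referents used by IPRO are known in multi-objective optimisation as local bounds [6]. Dächert et al. [3] define a neighbourhood structure on these bounds to speed up their update. Lemma 4.2 is a variant of that structure, which we use to prove robustness.

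The standard defence against an unreliable oracle is to repeat every call logarithmically often. Feige et al. [5] study when this can be avoided in searching and sorting. Closest to our setting, Bonnet et al. [2] reconstruct a monotone function of one variable from an optimiser that underestimates it. They repeat inconsistent evaluations and prove convergence when the quality of the evaluations tends to infinity. Our oracle never improves, and no call is repeated.

Our proofs use the grid isoperimetric inequality of Bollobás and Leader [1] and a multiscale version of the contour argument of Peierls [8]. The lower bounds borrow the idea of graded meshes from Delaunay refinement [10].

## 3 Preliminaries

**Pareto dominance.** We write $v\succeq x$ if $v_j\ge x_j$ for all $j$, and $v>x$ if all these inequalities are strict. The componentwise maximum is $v\vee x$. Scalars are added to vectors componentwise, and all norms are maximum norms.

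**Problem setup.** The Pareto front $\mathcal V^*\subset\mathbb R^d$ is compact, and every feasible return is weakly dominated by one of its points. We normalise so that the nadir estimate is $0$ and assume $\mathcal V^*\subset(\tau,1]^d$, where $\tau>0$ is the tolerance. A referent $x\succeq0$ has a *target region*, a closed target region and a *gap*,
$$R(x)=\{v\in\mathcal V^*:v>x\},\qquad \bar R(x)=\{v\in\mathcal V^*:v\succeq x\},\qquad g(x)=\max_{v\in\mathcal V^*}\min_j\,(v_j-x_j).$$
The gap is the optimal value of the Chebyshev scalarisation.

**Imperfect oracles.** Called at $l$, the oracle returns either False or a feasible vector $w\succeq l+\tau$, which need not be Pareto optimal. A *miss* is the answer False when $g(l)\ge\tau$.

**IPRO with replay.** The algorithm keeps a set $\mathcal V$ of stored vectors. It starts from between $1$ and $d$ distinct Pareto optimal vectors, which we count as returned. A point $x\succeq0$ is *free* if no stored vector strictly dominates it. The *lower bounds* $\mathcal L$ are the minimal free points.

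Each iteration selects a lower bound that is not yet completed, by any rule, and calls the oracle there. If the answer is False, the lower bound is completed. Otherwise the returned vector is stored and $\mathcal L$ is updated. We fix three conventions.

1. Replay withdraws every answer False whose referent is strictly dominated by the new stored vector. Newly created lower bounds are not completed.
2. The run ends when all lower bounds are completed. We omit the early stopping test of [9], which trusts the oracle's answers.
3. Before a vector is stored, its coordinates are lowered by at most $\tau/2$ where needed, so that no two stored vectors agree in any coordinate.

The error at $v\in\mathcal V^*$ is its distance $\varepsilon(v)$ to the nearest returned vector at the end of the run. We write $\varepsilon(\mathcal S)=\max_{v\in\mathcal S}\varepsilon(v)$, so that $\varepsilon(\mathcal V^*)$ is the true approximation error of [9]. A point $v$ is *covered* if some stored vector $u$ satisfies $u\succeq v-\tau$.

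**Patches.** A *patch* of dimension $n$ is a set $\mathcal S\subseteq\mathcal V^*$ that is the image of $[0,1]^n$ under a $K$-bi-Lipschitz map. It inherits from the cube an *intrinsic* distance and a probability measure $\mu$. Its *resolution* $\omega$ is the least number $\omega\ge\tau$ such that $\operatorname{diam}\bar R(x)\le\omega$ whenever $\bar R(x)$ meets $\mathcal S$ and $g(x)\le\tau$. The patch is *regular* if
$$\operatorname{diam}\bar R(x)\le K\,g(x)\quad\text{whenever }\bar R(x)\text{ meets }\mathcal S .$$
In that case $\omega\le K\tau$. A front is regular if it is itself a regular patch.

Regularity expresses bounded trade-offs and does not require convexity. Every patch in the interior of a smooth hypersurface part of the front with strictly positive normals is regular, whatever the rest of the front looks like (Lemma A.2). The simplex
$$\Delta=\Big\{v\succeq\tfrac12:\ \sum_j\big(v_j-\tfrac12\big)=\tfrac12\Big\}$$
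is a regular front of dimension $d-1$, because $\bar R(x)$ is a simplex of diameter at most $d\,g(x)$. Applying increasing bi-Lipschitz maps to the objectives gives curved examples.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $K$ and the parameter $\theta$ of Section 4.4. The same holds for the constants in $O(\cdot)$.

## 4 Recovering from misses

We first show why two objectives are a special case and then bound the error on surfaces. Complete proofs are in Appendix A.

### 4.1 Two objectives

**Proposition 4.1.** *Let $d=2$ and let every returned vector be Pareto optimal. Then no miss is ever withdrawn, and a miss at $l$ forces $\varepsilon(\mathcal V^*)\ge g(l)$. If the front is a regular curve and each call with gap at least $\tau$ misses independently with probability $p$, then for every $\sigma\ge\tau$,*
$$\mathbb P\big(\varepsilon(\mathcal V^*)<\sigma\big)\le(1-p)^{1/(K^2\sigma)-3}.$$

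The error is therefore at least of order $p$ with constant probability, however small the tolerance is.

### 4.2 Overlapping target regions

With more objectives, a point of the front may lie in many target regions. The next lemma shows that a few pairs account for all the overlap between a family of regions and the remaining ones.

**Lemma 4.2.** *Each $l\in\mathcal L$ has a set $\mathcal N(l)\subseteq\mathcal L$ of at most $d(d-1)$ neighbours with the following property. Let $\mathcal M\subseteq\mathcal L$, and let $v$ lie in the target regions of both a member and a non-member of $\mathcal M$. Then $v\in R(l)\cap R(l')$ for some $l\in\mathcal M$ and $l'\in\mathcal N(l)\setminus\mathcal M$.*

We apply this with $\mathcal M$ the set of wrongly completed lower bounds. Correctly completed lower bounds have small target regions. Each miss therefore accounts for only a small piece of the border between explored and unexplored parts of the front, however large its own region is.

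### 4.3 Adversarial misses

**Theorem 4.3.** *Let $\mathcal S$ be a patch of dimension $n\ge2$. Consider any oracle and any selection rule, and let $m$ be the number of misses that are never withdrawn. Then at least one of the following holds.*

*(a) The uncovered part of $\mathcal S$ has measure at most $C\omega^nm^{n/(n-1)}$, and*
$$\varepsilon(\mathcal S)\le C\omega\big(1+m^{1/(n-1)}\big).$$

*(b) The covered part of $\mathcal S$ has measure at most $C\omega^nm^{n/(n-1)}$.*

*If $\mathcal S$ is regular and at least $C'(1+m)^{n/(n-1)}$ returned vectors lie on it, for a suitable constant $C'$, then (a) holds.*

*Proof sketch.* By Lemma 4.2, $O(m)$ cells of side about $\omega$ separate the wrongly completed regions from the others. By isoperimetry, one side of the separation is small. ∎

Case (b) cannot be removed, since an oracle can end the run by rejecting the initial lower bounds. After a successful start, however, a large hole is expensive. With three objectives, if IPRO finds $k$ policies on a regular patch, then hiding half of that patch takes $\Omega(\sqrt k)$ misses. Suboptimal returned vectors do not count towards $m$.

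### 4.4 Random misses

An oracle that fails at a constant rate makes on the order of $\tau^{-n}$ misses, which is too many for Theorem 4.3. We therefore control where the misses fall.

Fix $\theta\in(0,1]$. A call at $l$ with $g(l)\ge\tau$ is *good* if it returns a vector $w\succeq l+\theta g(l)$ within distance $\tau$ of the front. A Pareto optimal maximiser of the Chebyshev scalarisation is good with $\theta=1$. The oracle is *$p$-reliable* if each such call is good with probability at least $1-p$, conditionally on the past and on the selected referent. On the remaining calls its answers may be adversarial.

**Theorem 4.4.** *There is a constant $p_0>0$ with the following property. Let $\mathcal S$ be a regular patch of dimension $n\ge2$, and let the oracle be $p$-reliable with $0<p\le p_0$. For any selection rule, there is an event $E$ with $\mathbb P(E)\ge1-\sqrt p$ such that:*

*(a) On $E$,*
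$$\varepsilon(\mathcal S)\le C\tau\left(1+\frac{\log(1/\tau)}{\log(1/p)}\right)^{1/(n-1)}.$$

*(b) If $\mathcal S=\mathcal V^*$, then for every $v\in\mathcal V^*$ and $t>2K$,*
$$\mathbb P\big(E\text{ and }\varepsilon(v)\ge t\tau\big)\le p^{\,c\,t^{n-1}}.$$
*In particular, $\mathbb E[\varepsilon(v)\mid E]\le C\tau$.*

*(c) If $\mathcal S=\mathcal V^*$ and every returned vector is Pareto optimal, the expected number of calls is $O(\tau^{-n})$.*

*Proof sketch.* At each location and scale, only boundedly many calls can be good. A connected wall of misses therefore forces a constant fraction of the calls along it to fail, which is exponentially unlikely in its size. An induction from coarse to fine scales shows that the unexplored points lie inside the small walls that remain. ∎

An average error of $O(\tau)$ requires $\Omega(\tau^{-n})$ vectors even with a perfect oracle, so the average error in (b) is reached with an optimal order of calls. The threshold $p_0$ does not depend on $\tau$. If returned vectors are Pareto optimal, any constant probability of a good call can be raised to $1-p_0$ by keeping the best of a constant number of independent runs.

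## 5 Limits of recovery

We now show that both rates are tight and that ties must be broken. Complete proofs are in Appendix B.

### 5.1 Matching lower bounds

For each referent $l$, fix a point $y(l)\in\mathcal V^*$ with $y(l)\succeq l+g(l)$. A *Chebyshev oracle* returns $y(l)$ whenever $g(l)\ge\tau$ and it does not miss.

**Theorem 5.1.** *Let the front be regular of dimension $n\ge2$, and fix any selection rule.*

*(a) For $0\le m\le c\tau^{-(n-1)}$, there is a Chebyshev oracle with at most $m$ misses for which at least half of the front is covered and $\varepsilon(\mathcal V^*)\ge c\tau(1+m^{1/(n-1)})$.*

*(b) Let a Chebyshev oracle miss each call with gap at least $\tau$ independently with probability $p\in(0,\frac12]$, and let $\tau\le c$. With probability at least $1-e^{-1/\sqrt\tau}$,*
$$\varepsilon(\mathcal V^*)\ge c\tau\left(1+\frac{\log(1/\tau)}{\log(1/p)}\right)^{1/(n-1)}.$$

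*Proof sketch.* Inside a ball of radius $r$, the oracle misses whenever the gap is small compared with the distance to the boundary of the ball. This produces a graded mesh with a hole of order $r$, at a cost of $O((r/\tau)^{n-1})$ misses. A random oracle follows this strategy by chance in one of many disjoint balls. ∎

### 5.2 The role of ties

**Proposition 5.2.** *Drop convention 3 and let $\mathcal V^*=\Delta$. For arbitrarily small $\tau$, there is an oracle that returns only Pareto optimal vectors, misses only once, and leaves $\varepsilon(\mathcal V^*)\ge1/(4d)$ while a constant fraction of the front is covered.*

An arbitrarily small perturbation of the stored vectors thus decides whether a single miss does lasting damage.

## 6 Conclusion

IPRO does not verify its oracle, yet on regular fronts of dimension at least two its overlapping target regions perform that verification. We determined the resulting error up to constant factors for adversarial and random misses, and showed that no such recovery occurs with two objectives. Our guarantees concern the parts of a front that form surfaces, and they do not protect isolated Pareto optimal points. The value of $p_0$ given by our proof is small. Finding the true threshold, and measuring it for learned oracles, remains open.

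## A Theoretical results for recovery

### A.1 Definitions

We identify $\mathcal S$ with the cube. For $0<\sigma\le1$, the *$\sigma$-grid* divides it into closed cells, with $N_\sigma=\lceil1/\sigma\rceil$ cells per side. A set of diameter $O(\sigma)$ meets $O(1)$ cells.

For the final set $\mathcal L$ and for $\sigma\ge\tau$, let
$$\mathcal M_\sigma=\{l\in\mathcal L:g(l)\ge\sigma\},\qquad A_\sigma=\mathcal S\cap\bigcup_{l\in\mathcal M_\sigma}R(l),\qquad B_\sigma=\mathcal S\cap\bigcup_{l\in\mathcal L\setminus\mathcal M_\sigma}R(l).$$
Both $A_\sigma$ and $B_\sigma$ are open in $\mathcal S$. Every member of $\mathcal M_\sigma$ was completed by a miss, and $m=|\mathcal M_\tau|$.

When $n\ge2$, a cell or a connected open subset of the cube remains connected after finitely many points are removed.

### A.2 Supporting lemmas

The free points form a closed set, so every free point weakly dominates a lower bound.

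**Lemma A.1.**

*(a) If $l\in\mathcal L$ and $l_j>0$, there is a unique stored $u\succeq l$ with $u_j=l_j$. We call it a defining vector of $l$.*

*(b) If a call at $l$ returns $w\succeq l+\gamma$ with $\gamma\ge\tau$, then $w$ is at distance at least $\gamma/2$ from every earlier returned vector.*

*(c) No referent is called twice, and the run ends.*

*(d) $\bigcup_{l\in\mathcal L}R(l)=\mathcal V^*\setminus\mathcal V$.*

*(e) Every uncovered point of $\mathcal S$ lies in $A_\tau$.*

*(f) If $v\in\mathcal S$ and a stored $u$ satisfies $u\succeq v-\tau$, then $\|u-v\|\le\omega$ and $\varepsilon(v)\le\omega$.*

*Proof.* (a) By minimality, some stored $u$ strictly dominates $l-\eta e_j$ for all small $\eta>0$. Since $l$ is free, $u_j=l_j$. Uniqueness follows from convention 3.

(b) Let $w'$ be an earlier vector with stored copy $u'$. Since $l$ is free, $u'_j\le l_j$ for some $j$. Hence $w_j\ge u'_j+\gamma\ge w'_j+\gamma/2$.

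(c) A called referent is either completed or ceases to be free for good. By (b), finitely many vectors are returned. By (a), finitely many lower bounds occur.

(d) No stored vector lies in a target region of a lower bound. If $v\in\mathcal V^*\setminus\mathcal V$, no stored vector weakly dominates $v$, because $v$ is Pareto optimal. So $v-\eta$ is free for small $\eta>0$ and weakly dominates a lower bound.

(e) If $v$ is uncovered, then $v-\tau$ is free. A lower bound $l\preceq v-\tau$ has $g(l)\ge\tau$ and $v\in R(l)$.

(f) Let $w$ be the returned vector stored as $u$, and choose $q\in\mathcal V^*$ with $v-\tau\preceq u\preceq w\preceq q$. Since $v$ is Pareto optimal, $g(v-\tau)=\tau$. Both $v$ and $q$ lie in $\bar R(v-\tau)$, so $\|q-v\|\le\omega$. Both $u$ and $w$ are therefore within $\omega$ of $v$. ∎

**Lemma A.2.** *Let $0<\delta\le1$, and let $F$ be continuously differentiable on the closed $\delta$-neighbourhood of a patch $\mathcal S$ in $\mathbb R^d$, with all partial derivatives in $[a,a']$ for some $a>0$. Suppose that $F$ vanishes on $\mathcal S$ and that all its zeros lie in $\mathcal V^*$. Then $\mathcal S$ is regular, after increasing $K$ to at least $2(\kappa/\delta)^2$, where $\kappa=da'/a$.*

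*Proof.* Let $v\in\mathcal S\cap\bar R(x)$, and choose $j$ with $t:=\|v-x\|=v_j-x_j\le1$. The value of $F$ at $v-\delta te_j+s$ is at most $0$ for $s=\delta t/\kappa$ and at least $0$ for $s=\delta t$. A zero in between shows that $g(x)\ge\delta t/\kappa$.

Every $q\in\bar R(x)$ satisfies $q\succeq v-t$. Suppose that $\kappa t\le\delta$. For each $i$, $F$ then vanishes at $v-t+se_i$ for some $s\in[0,\kappa t]$. This point is Pareto optimal, so $q_i\le v_i+\kappa t$. Hence $\operatorname{diam}\bar R(x)\le2\kappa t$. If instead $\kappa t>\delta$, the diameter is at most $1<\kappa t/\delta$. In both cases it is at most $2(\kappa/\delta)^2g(x)$. ∎

The last supporting lemma describes the complement of a collection of small obstacles.

**Lemma A.3.** *Let $n\ge2$. Let $Y_1,\dots,Y_k$ be pairwise disjoint connected unions of cells of the $\sigma$-grid, each of intrinsic diameter below $1/8$, and write $|Y_i|$ for the number of cells. There are compact sets $F_i\supseteq Y_i$, called fills, each contained in the bounding box of $Y_i$, such that:*

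*(a) every connected subset of $\bigcup_iF_i$ lies in a single fill;*

*(b) $W=\mathcal S\setminus\bigcup_iF_i$ is open and connected, and has intrinsic diameter $1$;*

*(c) if $F_i$ contains an intrinsic ball of radius $r\le1$, then $|Y_i|\ge(r/\sigma)^{n-1}$.*

*Proof.* Let $D_i$ be the bounding box of $Y_i$. Its complement in the cube is connected, because $n\ge2$. Let $O_i$ be the component of $\mathcal S\setminus Y_i$ that contains this complement, and put $F_i=\mathcal S\setminus O_i$. This set is compact. It is connected, because it consists of $Y_i$ and components of $\mathcal S\setminus Y_i$ whose closures meet $Y_i$.

(a) Let $i\ne j$. If $Y_j\not\subseteq O_i$, then $Y_j$ avoids $O_i$. The connected set $O_i$ contains a point outside $D_j$, so $O_i\subseteq O_j$ and $F_j\subseteq F_i$. The case $Y_i\not\subseteq O_j$ is symmetric. In the remaining case, the connected set $F_j$ avoids $Y_i$ and meets $O_i$, so it avoids $F_i$. The maximal fills are thus disjoint compact sets, which gives (a).

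(b) Suppose that two open sets $U,U'$ cover the cube. The first homology group of the cube vanishes, so the Mayer–Vietoris sequence [4, Section 2.2] shows that $H_0(U\cap U')\to H_0(U)\oplus H_0(U')$ is injective. Two points joined by a path in $U$ and by a path in $U'$ are therefore joined in $U\cap U'$. This is the classical Phragmén–Brouwer property.

Applying it inductively to the complements of the disjoint sets $Y_i$, any two points of $W=\bigcap_iO_i$ are joined by a path that avoids every $Y_i$. Such a path stays in $W$. By (a), $W$ meets every edge of the cube, so its diameter is $1$.

(c) The ball contains a cube of side $r$. Every line parallel to the first axis through this cube meets both $F_i$ and $O_i$, and hence meets $Y_i$. The projection of $Y_i$ along that axis has volume at least $r^{n-1}$, and each cell contributes at most $\sigma^{n-1}$. ∎

### A.3 Proof of Proposition 4.1

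Distinct Pareto optimal vectors in the plane share no coordinate, so vectors are stored unchanged. Let $l,l'$ be distinct lower bounds, ordered so that $l_1<l'_1$. The defining vector $u$ with $u_1=l'_1$ has $u_2\le l_2$, since $l$ is free. A point of $R(l)\cap R(l')$ would strictly dominate $u$, which is Pareto optimal. So target regions are disjoint.

A returned vector therefore removes only the lower bound at which it was requested, and replaces it by two. In particular, no miss is withdrawn. After a miss at $l$, every returned vector is at most $l_j$ in some coordinate $j$. A point $v\succeq l+g(l)$ of the front then has $\varepsilon(v)\ge g(l)$.

The lower bounds that occur form a binary forest with at most three roots, and gaps do not increase along its branches. Suppose that $\varepsilon(\mathcal V^*)<\sigma$. Then all calls with gap at least $\sigma$ succeed; let $T$ be their number. There are at most $T+3$ topmost nodes with gap below $\sigma$. Their regions cover the curve up to finitely many points, and each has intrinsic diameter at most $K^2\sigma$. Hence $T\ge1/(K^2\sigma)-3$. The probability that this many such calls all succeed is at most the stated bound. ∎

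### A.4 Proof of Lemma 4.2

Let $l_j>0$, let $u$ be the corresponding defining vector, and let $i\ne j$. Obtain $x$ from $l$ by raising coordinate $i$ to $u_i$. Then $x$ is free.

We claim that $x-\eta e_j$ is free for small $\eta>0$. Otherwise some stored $u'$ exceeds $x$ in every coordinate other than $j$ and has $u'_j\ge l_j$. Since $x$ is free, $u'_j=l_j$, so $u'=u$. This contradicts $u_i=x_i$. Choose a lower bound $l^{ji}\preceq x-\eta e_j$, and let $\mathcal N(l)$ consist of the points $l^{ji}$.

Now let $l^*\ne l$ be another lower bound. By minimality, $l^*_j<l_j$ for some $j$. Let $u$ be the defining vector of $l$ in that coordinate. Since $l^*$ is free, $u_i\le l^*_i$ for some $i$, and necessarily $i\neq j$. Thus
$$l^{ji}\vee l^*\preceq l\vee l^*,$$
with strict inequality in coordinate $j$. Since $\mathcal L$ is finite, repeating this step leads from $l$ to $l^*$ through successive neighbours, all weakly dominated by $l\vee l^*$.

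Finally, let $v\in R(l)\cap R(l^*)$ with $l\in\mathcal M$ and $l^*\notin\mathcal M$. Then $v$ strictly dominates every lower bound on this path. The first step that leaves $\mathcal M$ gives the required pair. ∎

### A.5 Proof of Theorem 4.3

Write $A=A_\tau$ and $B=B_\tau$. By Lemma 4.2, $A\cap B$ is contained in at most $d^2m$ sets of diameter at most $\omega$. Mark the $O(m)$ cells of the $\omega$-grid that meet $A\cap B$.

Let $Q$ be an unmarked cell. By Lemma A.1(d), the connected set $Q\setminus\mathcal V$ is the disjoint union of its relatively open subsets $Q\cap A$ and $Q\cap B$. So $Q$ meets exactly one of $A$ and $B$, which we call its type. Unmarked cells that share a facet have the same type, since the facet is infinite.

We use the following consequence of the edge-isoperimetric inequality in [1]: in the grid graph $[N]^n$, a set of $s\le N^n/2$ vertices has at least $s^{(n-1)/n}$ edges to its complement. Every edge that leaves the less frequent type ends at a marked cell. That type therefore has $O(m^{n/(n-1)})$ cells. Together with the marked cells, it has measure $O(\omega^nm^{n/(n-1)})$.

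*Suppose that $A$ is the less frequent type.* Lemma A.1(e) gives the measure bound in (a). An intrinsic ball of radius $r\le1$ has measure at least $r^n$. For $r=C\omega(1+m^{1/(n-1)})$, every such ball therefore contains a covered point, and Lemma A.1(f) gives the error bound. If this $r$ exceeds $1$, the error bound is trivial.

*Suppose that $B$ is the less frequent type.* It remains to bound the measure of the covered points $v\in A\setminus B$. For such a point, let
$$s=\min_{u\in\mathcal V}\max_j\,(v_j-u_j)\in(0,\tau],$$
and let $u$ attain the minimum. The point $v-s$ is free, so there is a lower bound $l\preceq v-s\preceq u$. Since $v\in R(l)$ and $v\notin B$, we have $l\in\mathcal M_\tau$. Since $l$ is free, $u$ agrees with $l$ in some coordinate. At most $dm$ stored vectors agree with a member of $\mathcal M_\tau$ in a coordinate, and $\|u-v\|\le\omega$ by Lemma A.1(f). These points $v$ therefore have measure $O(m\omega^n)$, which gives (b).

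For the last claim, suppose that $k$ returned vectors lie on $\mathcal S$. All points within $\tau/2$ of one of them are covered. Apart from the initial ones, they are $\tau/2$-separated by Lemma A.1(b). The covered measure is thus at least $c(k-d)\tau^n$. Since $\omega\le K\tau$, this excludes (b) when $C'$ is large enough. ∎

### A.6 Proof of Theorem 4.4

A *scale* is a number $\sigma=2^i\tau\le1$ with $i\ge0$ an integer. At scale $\sigma$, we *mark* a cell of the $\sigma$-grid if it meets $A_\sigma\cap B_\sigma$, or if it meets $R(l)$ for some $l\in\mathcal M_\sigma\setminus\mathcal M_{2\sigma}$. A *cluster* is a connected component of the union of the marked cells.

A connected union of $s$ cells can be traversed by a walk through at most $2s$ cells in which consecutive cells touch. In particular, at most $2^{O(s)}$ such unions contain a given cell.

**Lemma A.4.** *Fix a scale $\sigma$, a connected union $Y$ of $s$ cells of its grid, and an integer $k\ge1$. Consider the event that every cell of $Y$ is marked and that every member of $\mathcal M_\sigma$ whose region meets $Y$ has gap below $2^k\sigma$. Its probability is at most $2^{C(s+k)}p^{\lceil c_1s\rceil}$, for a constant $c_1\in(0,1]$.*

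*Proof.* Call an oracle call *relevant* if its region meets $Y$ and its gap lies in $[\sigma,2^k\sigma)$. Relevance is determined before the oracle answers.

*Few relevant calls are good.* Let $Z\subseteq\mathcal S$ have intrinsic diameter at most $\rho$, where $\rho\ge\tau$. Consider the good calls with gap in $[\rho,2\rho)$ whose regions meet $Z$. If such a call at $l$ returns $w$, there is $q\in\mathcal V^*$ with $\|q-w\|\le\tau$. Then $q\succeq w-\tau\succeq l$, so $q\in\bar R(l)$. By regularity, $w$ is within $(3K+1)\rho$ of a fixed point of $Z$. These vectors are $\theta\rho/2$-separated by Lemma A.1(b), so there are $O(1)$ of them.

Cutting a walk through $Y$ into pieces of $2^i$ cells covers $Y$ by at most $1+2s/2^i$ sets of intrinsic diameter at most $2^i\sigma$. Summing over $0\le i<k$, at most $T=\lceil C(s+k)\rceil$ relevant calls are good, in every run.

*Many relevant calls are misses.* By Lemma 4.2, every marked cell meets a set $R(l)\cap R(l')$ with $l\in\mathcal M_\sigma$, $l'\in\mathcal N(l)\cup\{l\}$ and $g(l')<2\sigma$. Such a set has diameter at most $2K\sigma$, so each $l$ accounts for $O(1)$ cells. On the event in the statement, at least $b=\lceil c_1s\rceil$ relevant calls are therefore misses.

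It follows that at least $b$ of the first $T+b$ relevant calls are not good. For any fixed $b$ positions, successive conditioning shows that these calls all occur and are not good with probability at most $p^b$. There are at most $2^{T+b}$ choices of positions. ∎

**The event $E$.** Let $\Lambda=\log_2(1/p)$ and $h=h(\sigma)=1+\lfloor\log_2(1/\sigma)\rfloor$. Then $2^{h-1}\le N_\sigma\le2^h$, and every gap is below $2^h\sigma$. A cluster with at least $s$ cells contains a connected union of exactly $s$ cells. By Lemma A.4 with $k=h$ and a union bound, such a cluster exists at scale $\sigma$ with probability at most
$$2^{C_1(s+h)}p^{\lceil c_1s\rceil}$$
for a constant $C_1$.

Put $\beta=4(C_1+1)/c_1$ and $s=\lceil\beta h/\Lambda\rceil$. Choose $p_0$ so that $\Lambda\ge8\beta$. Then $C_1s$ and $(C_1+1)h$ are both at most $c_1\Lambda s/4$, so the probability is at most
$$2^{-h}p^{\lceil c_1s\rceil-c_1s/2}\le2^{-h}\sqrt p .$$
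Let $E$ be the event that, at every scale, every cluster has fewer than $\beta h/\Lambda$ cells. Different scales have different values of $h\ge1$, so $\mathbb P(E)\ge1-\sqrt p$.

On $E$, every cluster has fewer than $h/8\le N_\sigma/8$ cells. Lemma A.3 therefore applies at every scale. Let $W_\sigma$ be the complement of the fills.

**Induction over scales.** We claim that on $E$, $W_\sigma\cap A_\sigma=\emptyset$ at every scale. We argue from the largest scale downwards.

The connected set $W_\sigma\setminus\mathcal V$ is covered by $A_\sigma$ and $B_\sigma$ and avoids their intersection. If $W_\sigma$ meets $A_\sigma$, then $W_\sigma\setminus\mathcal V\subseteq A_\sigma$. Since this set avoids the marked cells, it then lies in $A_{2\sigma}$.

At the largest scale, $A_{2\sigma}$ is empty, which is a contradiction. At any other scale, the induction hypothesis and Lemma A.3(a) place $W_\sigma\setminus\mathcal V$ in a single fill of scale $2\sigma$. This contradicts the fact that its diameter is $1$, and proves the claim.

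Taking $\sigma=\tau$ and using Lemma A.3 again, we obtain the following statement on $E$.

(∗) *An intrinsic ball of radius $r\le1$ that is contained in $A_\tau$ lies in the fill of a cluster $Y$ of scale $\tau$ with $|Y|\ge(r/\tau)^{n-1}$. Its centre is within intrinsic distance $|Y|\tau$ of $Y$.*

**Part (a).** Suppose that $E$ holds and $\varepsilon(v)\ge t\tau$ with $t>2K$. Every point within intrinsic distance $t\tau/(2K)$ of $v$ has error at least $t\tau/2>K\tau\ge\omega$. By Lemma A.1(e, f), this ball lies in $A_\tau$. By (∗), there is a cluster $Y_0$ within intrinsic distance $|Y_0|\tau$ of $v$ such that
$$(t/2K)^{n-1}\le|Y_0|<\beta h(\tau)/\Lambda .$$
This proves (a).

**Part (b).** We keep these assumptions and let $\mathcal S=\mathcal V^*$. Put $D=2+2K^3$ and $D'=2K(D+1)$. Call a cluster $Y$ of scale $\tau$ *close* if it is within intrinsic distance $D|Y|\tau$ of $v$. The cluster $Y_0$ is close. Let $Y$ be a largest close cluster.

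We claim that every $l\in\mathcal M_\tau$ whose region meets $Y$ has gap below $D'|Y|\tau$. Suppose instead that its gap is $\gamma\tau$ with $\gamma\ge D'|Y|$. Choose $y\in\mathcal V^*$ with $y\succeq l+\gamma\tau$. The intrinsic ball of radius $\gamma\tau/(2K)$ around $y$ lies in $R(l)\subseteq A_\tau$. By (∗), it lies in the fill of a cluster $Y'$ with
$$|Y'|\ge\gamma/(2K)\ge(D+1)|Y| .$$
The region $R(l)$ has intrinsic diameter at most $K^2\gamma\tau$. The intrinsic distance from $v$ to $Y'$ is therefore at most
$$(D+1)|Y|\tau+K^2\gamma\tau+|Y'|\tau\le D|Y'|\tau .$$
So $Y'$ is a larger close cluster, which is a contradiction.

Thus $Y$ satisfies the event of Lemma A.4 with $s=|Y|$ and $k=\lceil\log_2(D's)\rceil$. There are $2^{O(s)}$ connected unions of $s$ cells within distance $Ds\tau$ of $v$. After decreasing $p_0$ if needed,
$$\mathbb P\big(E\text{ and }\varepsilon(v)\ge t\tau\big)\le\sum_{s\ge(t/2K)^{n-1}}2^{Cs}p^{c_1s}\le p^{\,c\,t^{n-1}} .$$
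Integrating over $t$ gives the bound on the conditional expectation.

**Part (c).** By Lemma A.1(b), $O(\tau^{-n})$ vectors are returned. Each call with gap at least $\tau$ returns one with conditional probability at least $1-p$, so the expected number of these calls is $O(\tau^{-n})$.

A called lower bound with gap below $\tau$ is non-zero and is determined, up to $O(1)$ choices, by its defining vectors. The corresponding returned vectors lie in $\bar R(l)$, and hence within $K\tau$ of one another. By separation, each returned vector takes part in $O(1)$ such lower bounds during the whole run. This gives $O(\tau^{-n})$ further calls. ∎

## B Theoretical results for the limits of recovery

### B.1 Proof of Theorem 5.1

Fix $z\in\mathcal V^*$ and $0<r\le1$. With $\operatorname{dist}$ the intrinsic distance, define
$$\varphi(y)=\frac{\max\{0,\ r-\operatorname{dist}(y,z)\}}{6K^2}.$$
This function is $1/(6K)$-Lipschitz for the norm of $\mathbb R^d$. A call at $l$ is *shielded* if $\tau\le g(l)\le\varphi(y(l))$.

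**Lemma B.1.** *There is a constant $C_2\ge1$ such that the following holds for every Chebyshev oracle, with $b=\lfloor C_2(r/\tau)^{n-1}\rfloor$. If each of the first $b$ shielded calls that occurs is a miss, then no further shielded call occurs and $\varepsilon(\mathcal V^*)\ge cr$.*

*Proof.* Stop the run just before the first shielded call that is not a miss is answered, if there is such a call. It suffices to show that at most $C_2(r/\tau)^{n-1}$ shielded calls have been issued by then.

Every non-initial returned vector $w$ came from a call with gap above $\varphi(w)$. By Lemma A.1(b), the non-initial returned vectors in any set on which $\varphi\ge f$ are $f/2$-separated.

For $\sigma=2^i\tau\le r$, the set $\{\sigma\le\varphi<2\sigma\}$ lies in a cubical shell of radius at most $r$ and thickness $O(\sigma)$. It is therefore the union of $O((r/\sigma)^{n-1})$ non-empty subsets of diameter at most $\sigma$. Fix one of them, $U$, and a point $y_0\in U$.

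A shielded call with $y(l)\in U$ has gap below $2\sigma$, so $\bar R(l)$ lies within distance $3K\sigma$ of $y_0$. In this neighbourhood $\varphi\ge\sigma/2$, so it contains $O(1)$ returned vectors. By Lemma A.1(a), each coordinate of $l$ is $0$ or a coordinate of the stored copy of one of these vectors. No referent is called twice, so $O(1)$ shielded calls have $y(l)\in U$. Since $n\ge2$, the total is at most
$$\sum_{i\ge0}O\big((r/2^i\tau)^{n-1}\big)\le C_2(r/\tau)^{n-1}.$$

Under the hypothesis of the lemma, all shielded calls are therefore misses. The intrinsic ball of radius $r/2$ around $z$ has $\varphi\ge r/(12K^2)$, so it contains $O(1)$ returned vectors. By comparing measures, some point of the concentric ball of radius $r/4$ is at intrinsic distance at least $cr$ from all returned vectors. Its error is at least $cr/K$. ∎

For $r=\tau$ no call is shielded. Every Chebyshev oracle therefore has $\varepsilon(\mathcal V^*)\ge c\tau$, which accounts for the constant term in both parts.

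**Part (a).** For $m\ge1$, take $r=\tau(m/C_2)^{1/(n-1)}$. The bound on $m$ ensures that $r\le1/8$. Let the oracle miss exactly the shielded calls. By Lemma B.1, it misses at most $m$ times and leaves error at least $cr$.

The regions of shielded calls lie within intrinsic distance $2r$ of $z$. By Lemma A.1(e), the uncovered part has measure at most $(4r)^n\le1/4$.

**Part (b).** Take
$$r=\tau\left(\frac{\log(1/\tau)}{2C_2\log(1/p)}\right)^{1/(n-1)},$$
so that $p^b\ge\sqrt\tau$. For small $\tau$ we have $r\le\sqrt\tau/4$. The cube then contains at least $1/\tau$ disjoint open balls of radius $r$, and each call is shielded for at most one of them.

Give each ball its own independent sequence of coins, which decides whether its successive shielded calls miss. Use a further sequence for all other calls. This does not change the law of the run. The probability that no ball's sequence starts with $b$ misses is at most
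$$(1-\sqrt\tau)^{1/\tau}\le e^{-1/\sqrt\tau}.$$
Otherwise, Lemma B.1 gives $\varepsilon(\mathcal V^*)\ge cr$. ∎

### B.2 Proof of Proposition 5.2

Let $\tau=1/(4dk)$ for a positive integer $k$, and let $x^*$ have all coordinates equal to $\frac12+\frac1{4d}$. Then $x^*\in\tau\mathbb Z^d$ and $g(x^*)=1/(4d)$. Start from the vertices of $\Delta$. At a referent $l$, the oracle returns a point of $\Delta\cap\tau\mathbb Z^d$ that weakly dominates $l+\tau$ and lies outside $R(x^*)$, if one exists. Otherwise it answers False.

All lower bounds lie in $\tau\mathbb Z^d$, and $x^*$ remains free. The final error is therefore at least $1/(4d)$.

Suppose that the oracle misses at $l$, and put $x=(l+\tau)\vee\frac12$. The vertices of the simplex $\bar R(x)$ are lattice points, so they must all strictly dominate $x^*$. For each $j$, one of them has $j$-th coordinate $x_j$. Hence $x>x^*$, which gives $l+\tau>x^*$ and so $l\succeq x^*$. Since $x^*$ is free and $l$ is minimal, $l=x^*$.

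There is thus only one miss. The proof of Lemma A.1(e) does not use convention 3, so every point outside $R(x^*)$ is covered. Since $R(x^*)$ is a simplex of half the side length of $\Delta$, a constant fraction of the front is covered. ∎
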